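# A Square-Root Ridge Makes Kernel Regression Learning Curves Monotone on Every Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Additional training data can raise the generalization error of kernel regression. Regularization suppresses this effect in Gaussian models and high-dimensional limits, but how much of it is needed on arbitrary data has remained unknown. Here we prove that kernel regression with an intercept and ridge $a\sqrt P$, where $P$ is the sample size and $a$ is an absolute constant, has a nonincreasing learning curve. This holds for every kernel bounded by one and every data distribution with finite label variance. No ridge of smaller order has this property. With a Gaussian kernel, the textbook estimator is therefore a universally consistent rule whose expected error never increases with more data. For rotation invariant kernels on the sphere we show that, above a constant ridge, more data can hurt only an under-regularized model. Finally, for targets drawn from the kernel's prior, we find the exact distribution-free phase boundary $\sigma^2=2\lambda$ for $\lambda\ge 1/2$, and show that the monotone phase collapses onto the line $\sigma^2=\lambda$ as $\lambda\to0$.

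## Introduction

One would like a learning algorithm to improve, on average, whenever it receives another sample. Devroye, Györfi and Lugosi called such rules *smart* and asked, for classification, whether a universally consistent one exists [1]. Viering, Mey and Loog later posed the general problem of identifying monotone learners [2]. Many standard algorithms fail the requirement, including empirical risk minimization [3] and least squares near the interpolation threshold [4].

Canatar, Bordelon and Pehlevan [5] gave a broad account of this phenomenon in kernel regression. Their replica calculation predicts learning curves with many peaks. In two solvable models it yields a phase diagram, in which peaks appear once an effective noise is too large for an effective ridge. They concluded that regularization mitigates non-monotonicity, and asked whether these effective quantities have counterparts on real data. This leads to the question studied here: *how much regularization removes every peak when nothing is assumed about the data?*

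Later work does not answer it. The replica formula has been proved under concentration assumptions on the features [6, 7, 8]. Its relative error bounds are, however, larger than the effect of one sample, which is typically of relative order $1/P$. Optimally tuned ridge regression is monotone for isotropic Gaussian inputs [9], and asymptotically or within the replica theory in wider models [10, 11], but it can fail to be monotone on other distributions [9]. Distribution-free guarantees are known for specially constructed classifiers [12, 13], and with high probability for a procedure that tests each update before accepting it [14].

We show that ordinary ridge regression is already monotone, and that the ridge required has order exactly $\sqrt P$. The result holds at every sample size and makes no assumption on the spectrum, the eigenfunctions, the target or the form of the noise. To our knowledge, it is the first distribution-free monotonicity theorem for a standard, universally consistent regression method. We then lower the threshold to a constant for symmetric kernels with a tuned ridge, and determine how much of the fixed-ridge phase diagram of [5] survives on arbitrary data.

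## Results

### Monotone Learning Curves on Arbitrary Data

Let $K(x,x')=\psi(x)^\top\psi(x')$, where $\psi$ is a measurable map into a separable Hilbert space. We scale the kernel so that $K(x,x)\le1$. The samples $(x_i,y_i)$, $i\le P$, are independent draws from any law with $\mathbb E y^2<\infty$. We write $p$ for the input distribution and $\bar f(x)=\mathbb E[y\mid x]$ for the target. The estimator $f^*$ minimizes

$$\sum_{i=1}^P\big(y_i-f(x_i)\big)^2+\lambda|w|^2,\qquad \lambda>0 .$$

The *plain* estimator uses $f=w^\top\psi$, as in [5]. The estimator *with intercept* uses $f=w_0+w^\top\psi$ and does not penalize $w_0$. Note that the loss is not divided by $P$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$. The generalization error and the prediction risk are

$$E_g(P,\lambda)=\mathbb E\|f^*-\bar f\|^2,\qquad L(P,\lambda)=\mathbb E\big(y-f^*(x)\big)^2 .$$

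They differ by a constant that does not depend on $P$ or $\lambda$.

**Theorem 1.** *Consider the estimator with intercept.*

*(a) For each $\theta\in[1/2,1)$ there is a number $a_\theta$, depending only on $\theta$, such that*

$$E_g\big(P+1,\ \lambda(1+1/P)^\theta\big)\le E_g(P,\lambda)\tag{1}$$

*for every kernel, every data distribution, every $P\ge1$ and every $\lambda\ge a_\theta\sqrt P$. In particular, the schedule $\lambda_P=aP^\theta$ with $a\ge a_\theta$ always gives a nonincreasing learning curve.*

*(b) Suppose a deterministic schedule $\lambda_P>0$ gives a nonincreasing learning curve for the Gaussian kernel on $\mathbb R$ and every data distribution. Then $\inf_P\lambda_P/\sqrt P>0$.*

Part (a) extends to vector labels, such as the one-hot labels used in [5], by summing over outputs. It also shows that the tuned error $\inf_{\lambda\ge a_{1/2}\sqrt P}E_g(P,\lambda)$ is nonincreasing.

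**Corollary 1.** *Use the intercept and $\lambda_P=aP^\theta$, with $\theta\in[1/2,1)$ and $a\ge a_\theta$. If the reproducing kernel Hilbert space (RKHS) is dense in $L^2(p)$, then $E_g$ decreases monotonically to zero. If $\theta=1/2$ and $\bar f$ lies in the RKHS, then $E_g=O(P^{-1/2})$.*

For the Gaussian kernel on Euclidean space, density holds for every $p$ [15, Theorem 4.63]. Moreover, $\lambda\propto\sqrt P$ is the classical choice, and $P^{-1/2}$ the classical rate, when nothing is known about the spectrum [16]. The textbook ridge thus has the smallest order compatible with monotonicity on all data.

### The Exchange Rate Between Data and Regularization

The exponent $1/2$ comes from comparing the effect of one more sample with that of a slightly larger ridge. For a training set of size $j$ we have $f^*=\sum_iC(\cdot,x_i)y_i$. With $\psi_i=\psi(x_i)$, the kernel $C$ is

$$C(x,x')=\begin{cases}\psi(x)^\top\big(\lambda+\sum_i\psi_i\psi_i^\top\big)^{-1}\psi(x')&\text{(plain)},\\[2pt] \dfrac1j+(\psi(x)-\bar\psi)^\top(\lambda+S)^{-1}(\psi(x')-\bar\psi)&\text{(intercept)}.\end{cases}\tag{2}$$

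Here $\bar\psi$ is the sample mean and $S=\sum_i(\psi_i-\bar\psi)(\psi_i-\bar\psi)^\top$. We also regard $C$ as an operator on $L^2(p)$, and call $c(x)=C(x,x)$ the leverage.

Put $\delta=1/\lambda$ in the plain case ($P\ge1$) and $\delta=1/(P-1)+4/\lambda$ with intercept ($P\ge2$). Then $0\le c\le\delta$ whenever $j\ge P-1$. Let $e=\bar f-f^*$, and let $r=y-f^*(x)$ be the residual of a fresh sample. Define

$$B_j=\mathbb E\langle e,Ce\rangle,\qquad V_j=\mathbb E\big[\|C(\cdot,x)\|^2r^2\big],\qquad U_j=\min_{c_0\in[0,\delta]}\frac{\mathbb E[(c(x)-c_0)^2r^2]}{j+1}.$$

The quantity $B_j$ measures the error a new sample can correct, $V_j$ the noise it injects, and $U_j$ the unevenness of the leverage. The effects of data and of regularization are

$$\Delta_P=E_g(P,\lambda)-E_g(P+1,\lambda),\qquad \ell_n=\frac\lambda n\,\partial_\lambda E_g(n,\lambda).$$

**Proposition 1.** *Let $\delta\le1/10$, and write $B=B_P$, $V=V_P$, $U=U_{P-1}+U_P$. For $\theta\in[0,1]$ and $n\in\{P,P+1\}$,*

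$$\Delta_P-\theta\ell_n=2(1-\theta)B+(2\theta-1)V+O\Big(\delta B+\sqrt{(B+\delta V)(\delta V+U)}\Big),\tag{3}$$

*with an absolute implied constant.*

Both leading terms are nonnegative when $1/2\le\theta\le1$. The difficulty is that they can be arbitrarily small, so the remainder has to be controlled relative to them. This is where the intercept enters. It keeps $B$ above a constant multiple of $L/P^2$, which absorbs the remainder once $\lambda/\sqrt P$ and $P$ are large.

### Rotation Invariant Kernels and Wide Neural Networks

Call $(K,p)$ *homogeneous* if some group acts transitively on the inputs and preserves both $K$ and $p$. Dot product kernels with uniform inputs on a sphere or hypercube are homogeneous in every dimension. They include the neural tangent kernels of fully connected networks. No symmetry is required of the labels.

**Theorem 2.** *Consider the plain estimator. For each $\theta\in(1/2,1)$ there are numbers $\lambda_\theta$ and $A_\theta$, depending only on $\theta$, such that the following hold for all $P\ge1$ and $\lambda\ge\lambda_\theta$.*

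*(a) If $(K,p)$ is homogeneous, then (1) holds for every conditional law of the labels. Hence $\inf_{\lambda\ge\lambda_\theta}E_g(P,\lambda)$ is nonincreasing in $P$. Moreover,*

$$E_g(P+1,\lambda)>E_g(P,\lambda)\quad\Longrightarrow\quad\partial_\lambda E_g(P,\lambda)<0 .$$

*(b) For every kernel, every data distribution and every $P'\ge P$,*

$$L\big(P',\lambda(P'/P)^\theta\big)\le e^{A_\theta/\lambda^2}L(P,\lambda).$$

By part (a), above a constant ridge, any rise in the learning curve of a homogeneous kernel shows that the model is under-regularized. The statement covers all the learning stages of [5] and the crossovers between them, without a high-dimensional limit.

### A Distribution-Free Phase Diagram at Fixed Ridge

We now keep $\lambda$ fixed and use the plain estimator. The target is $\bar f=\sum_\rho\bar w_\rho\psi_\rho$, with independent standard normal coefficients. The label noise is independent and centered, with variance $\sigma^2$. The error $E_g$ is also averaged over the target. This is the normalization of the white band-limited model of [5], whose phase boundary for $\lambda\ge1$ is $\sigma^2=2\lambda+1$.

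Call $(\lambda,\sigma^2)$ *safe* if $E_g$ is nonincreasing in $P\ge0$ for every kernel with $K(x,x)\le1$ and every input distribution. The line $\sigma^2=\lambda$ is safe because the estimator is then the posterior mean [17].

**Theorem 3.**

*(a) For $\lambda\ge1/2$, the pair $(\lambda,\sigma^2)$ is safe if and only if $\sigma^2\le2\lambda$.*

*(b) For every $\lambda>0$, the pair is safe if $|\sigma^2/\lambda-1|\le\big(1+2\sqrt{1+1/\lambda}\big)^{-1}$. For each $s\ge0$ with $s\ne1$, the pair $(\lambda,s\lambda)$ is unsafe for all sufficiently small $\lambda$.*

*(c) Replace the bounded features by centered Gaussian features. For every $\lambda>0$, the learning curve is nonincreasing for all summable spectra if and only if $\sigma^2\le2\lambda$.*

The slope $2$ found by the replica method is therefore exact for arbitrary data when $\lambda\ge1/2$. At small ridge, however, there is a second non-monotone phase in which the model is over-regularized. It includes noiseless problems whose targets lie in the RKHS. By part (c), no Gaussian model with these targets reproduces it.

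## Discussion

The amount of regularization needed to remove all peaks depends on what is known about the task. If nothing is known, a ridge of order $\sqrt P$ is necessary and sufficient. If the inputs are symmetric, tuning above a constant ridge suffices. If the target matches the kernel, any fixed ridge $\lambda\ge\max(1,\sigma^2)/2$ suffices.

Several ingredients have precedents. Following a learning curve one sample at a time is standard for Gaussian processes [17]. Combining rank-one updates with exchangeability is the method of Mourtada and Rosasco [18], who used it to bound the size of the error. The idea of trading samples against ridge appears in [9, 10, 11]. Rare, influential inputs drive the counterexamples of [3], and we use one in Theorem 3(b). What is new here is control of the *sign* of each increment, uniformly over distributions.

The results have limitations. The constants $a_\theta$ and $\lambda_\theta$ are not optimized, and our proof would give large values. The tuned statements concern the best deterministic ridge in a stated range, and do not cover cross-validation. For $\lambda<1/2$ we prove that the safe window is nontrivial and shrinks to a point, but we do not find its exact boundary.

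## Methods

Implied constants in $O(\cdot)$ and $\lesssim$ are absolute. For fixed $P$, the estimator is linear in the labels. Its coefficients and their $\lambda$-derivatives are bounded locally uniformly in $\lambda>0$. Hence the expectations in Proposition 1 are finite, and we may differentiate under them.

### Adding one sample: proof of Proposition 1

In this subsection, for the intercept model, replace $\psi$ by $(1,\psi)$ and let $\Pi$ be the projection that removes the first coordinate. In the plain model let $\Pi=I$. In both cases

$$C(x,x')=\psi(x)^\top G\psi(x'),\qquad G=\Big(\lambda\Pi+\sum_i\psi_i\psi_i^\top\Big)^{-1}.$$

Since $G(\sum_i\psi_i\psi_i^\top)G\preceq G$, we have for every $h\in L^2(p)$ and every $x$

$$\sum_i\langle h,C(\cdot,x_i)\rangle^2\le\langle h,Ch\rangle,\qquad \sum_iC(x,x_i)^2\le c(x).\tag{4}$$

Take a training set of size $j\ge P-1$ and add a fresh sample $(x,y)$. Write

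$$k=C(\cdot,x),\qquad m=\|k\|^2,\qquad D=1+c(x).$$

Positive definiteness gives $|C(x,x')|\le\delta$, $\|C\|_{\rm op}\le\delta$ and $m\le\delta^2$. We mark quantities of the enlarged set by $+$. The Sherman–Morrison formula gives

$$e_+=e-\frac{kr}D,\qquad C_+=C-\frac{k\otimes k}D,\qquad \frac CD\preceq C_+\preceq C.\tag{5}$$

In particular, $C_+(\cdot,x)=k/D$, and the new sample has training residual $r/D$.

Put $b=\langle e_+,k\rangle$. We claim that

$$B_j=\mathbb E\Big[br+\frac{mr^2}D\Big],\qquad \Delta_j=\mathbb E\Big[\frac{2br}D+\frac{mr^2}{D^2}\Big],\qquad \ell_{j+1}=\mathbb E\Big[\frac{2br}{D^2}\Big].\tag{6}$$

Given the training set and $x$, the mean of $r$ is $e(x)$. Thus $B_j=\mathbb E[\langle e,k\rangle r]$, which is the first identity. The second follows by expanding $\|e_++kr/D\|^2$. For the third, differentiating the normal equations gives

$$\lambda\partial_\lambda f^*=-\sum_iC(\cdot,x_i)\big(y_i-f^*(x_i)\big).$$

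Apply this to the enlarged set and use the exchangeability of its $j+1$ samples. In the same way, (4) with $h=e_+$ gives

$$\mathbb E b^2\le(1+\delta)^2\frac{B_{j+1}}{j+1}.\tag{7}$$

Let $c_0$ attain the minimum in $U_j$. For $\kappa=1,2$ we have $|D^{-\kappa}-(1+c_0)^{-\kappa}|\le2|c(x)-c_0|$. By (7) and Cauchy–Schwarz,

$$\mathbb E[brD^{-\kappa}]=(1+c_0)^{-\kappa}\,\mathbb E[br]+O\big(\sqrt{B_{j+1}U_j}\big).$$

The first identity in (6) gives $\mathbb E[br]=B_j-V_j+O(\delta V_j)$. Therefore

$$|\Delta_j-(2B_j-V_j)|+|\ell_{j+1}-(2B_j-2V_j)|\lesssim\delta(B_j+V_j)+\sqrt{B_{j+1}U_j}.\tag{8}$$

It remains to compare consecutive sample sizes. From (5), the bound $\langle k,Ck\rangle\le\delta m$ and the triangle inequality,

$$\big|\sqrt{B_{j+1}}-\sqrt{B_j}\big|\le\delta\sqrt{B_j}+\sqrt{\delta V_j}.\tag{9}$$

Next take a second fresh sample $(x',y')$, with quantities $k'$ and $r'$, and set $\beta=C(x,x')/D$. After $(x,y)$ is added,

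$$k'_+=k'-\beta k,\qquad r'_+=r'-\beta r .$$

Integrating first over $x$, or over $x'$, gives respectively

$$\mathbb E[\beta^2r'^2]\le V_j,\qquad \mathbb E[\beta^2r^2]\le V_j.\tag{10}$$

Now $k'_+r'_+-k'r'=-\beta kr'-\beta k'r+\beta^2kr$, and each of $\|k\|,\|k'\|,|\beta|$ is at most $\delta$. Hence

$$\big|\sqrt{V_{j+1}}-\sqrt{V_j}\big|\le3\delta\sqrt{V_j}.\tag{11}$$

Put $X=B+\delta V$. By (9) and (11),

$$V_{P-1}=V+O(\delta V),\qquad B_{P\pm1}=B+O\big(\delta B+\sqrt{X\delta V}\big)\lesssim X.\tag{12}$$

Substitute these in (8) for $j=P-1$ and $j=P$, and use $\delta V\le\sqrt{X\delta V}$. This proves (3). ∎

### From the exchange rate to a schedule

For real $t=P+\tau$ with $0\le\tau\le1$, let $\lambda(t)$ be proportional to $t^\theta$. Define

$$F(t)=(1-\tau)L(P,\lambda(t))+\tau L(P+1,\lambda(t)).$$

Since $(1-\tau)P+\tau(P+1)=t$, differentiation gives

$$-F'(t)=\frac{(1-\tau)P}{t}(\Delta_P-\theta\ell_P)+\frac{\tau(P+1)}{t}(\Delta_P-\theta\ell_{P+1}),\tag{13}$$

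with all terms evaluated at ridge $\lambda(t)$. Thus (1) holds whenever the left side of (3) is nonnegative for both values of $n$ and all ridges at least $\lambda$.

### The role of the intercept

**Lemma 1.** *With intercept, if $j\ge1$ and $\lambda\ge14\sqrt j$, then $L(j,\lambda)\le36j^2B_j$.*

*Proof.* Let $f_\circ=w_{\circ0}+w_\circ^\top\psi$ minimize the population objective $\mathbb E(y-f(x))^2+(\lambda/j)|w|^2$. Put $\xi=y-f_\circ(x)$ and $\varsigma^2=\mathbb E\xi^2$. The optimality conditions are $\mathbb E\xi=0$ and $j\,\mathbb E[\xi\psi]=\lambda w_\circ$. Writing $\bar\xi$ for the sample mean, we obtain

$$f^*(x)-f_\circ(x)=\bar\xi+v^\top(\psi(x)-\bar\psi),\tag{14}$$

where

$$v=(\lambda+S)^{-1}Z,\qquad Z=\sum_i\big(\xi_i\psi_i-\mathbb E[\xi\psi]\big)-\bar\psi\sum_i\xi_i .$$

Since $|\psi|\le1$, we have $\mathbb E|Z|^2\le4j\varsigma^2$. Therefore

$$\sqrt{L(j,\lambda)}\le\varsigma\big(1+j^{-1/2}+4\sqrt j/\lambda\big)\le3\varsigma .$$

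For i.i.d. pairs $(X_i,Y_i)$ of centered Hilbert space vectors with $|Y_i|\le R$, expanding the product gives

$$\mathbb E\Big[\Big|\sum_{i\le j}X_i\Big|^2\Big|\sum_{i\le j}Y_i\Big|^2\Big]\le3j^2R^2\,\mathbb E|X_1|^2.\tag{15}$$

Indeed, at most $3j^2$ terms have no unmatched index, and each is at most $R^2\,\mathbb E|X_1|^2$.

Let $\mu=\mathbb E\psi$. Apply (15) to each of the two sums in $Z$, with $Y_i=\psi_i-\mu$ and $R=2$. This gives

$$\big(\mathbb E[|v|^2|\mu-\bar\psi|^2]\big)^{1/2}\le7\varsigma/\lambda.\tag{16}$$

By (14), $\langle e,1\rangle=-\bar\xi-v^\top(\mu-\bar\psi)$. Hence

$$\big(\mathbb E\langle e,1\rangle^2\big)^{1/2}\ge\frac{\varsigma}{\sqrt j}-\frac{7\varsigma}\lambda\ge\frac{\varsigma}{2\sqrt j}.$$

Finally, (2) gives $\langle e,Ce\rangle\ge\langle e,1\rangle^2/j$. So $B_j\ge\varsigma^2/(4j^2)$, and the lemma follows. ∎

### Proof of Theorem 1(a) and Corollary 1

For $P\ge2$ put

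$$\zeta=\delta\sqrt P=\frac{\sqrt P}{P-1}+\frac{4\sqrt P}\lambda ,$$

and suppose first that $\zeta\le1/10$. Lemma 1 then applies at $j=P-1$ and $j=P$. Taking $c_0=0$ and using (12), we get $U\lesssim\delta^2PX=\zeta^2X$.

The first identity in (6), together with (7), (12) and Lemma 1, gives

$$V\lesssim B+|\mathbb E[br]|\lesssim B+\sqrt{\frac{B_{P+1}L(P,\lambda)}P}\lesssim\sqrt P\,X .$$

Thus $\delta V\lesssim\zeta(B+\delta V)$. When $\zeta$ is below an absolute constant, this implies $\delta V\lesssim\zeta B$ and $X\le2B$. Proposition 1 now yields, for $\theta\ge1/2$,

$$\Delta_P-\theta\ell_n\ge\big(2(1-\theta)-O(\sqrt\zeta)\big)B .$$

The right side is nonnegative when $\zeta$ is small in terms of $\theta$. By (13), inequality (1) holds for $P\ge P_\theta$ and $\lambda\ge a_\theta\sqrt P$, where $P_\theta$ and $a_\theta\ge1$ depend only on $\theta$.

For $P<P_\theta$, let $s_y^2=\operatorname{Var}y$ and let $\bar y$ be the sample mean of the labels. From (2), $|f^*(x)-\bar y|\le2\lambda^{-1}\sum_i|y_i-\bar y|$. Consequently,

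$$\Big|\sqrt{L(P,\lambda)}-s_y\sqrt{1+1/P}\Big|\le\frac{2Ps_y}\lambda .$$

The sequence $\sqrt{1+1/P}$ is strictly decreasing. Enlarging $a_\theta$ therefore gives (1) for these finitely many $P$ as well. ∎

To prove the corollary, use (14) with $j=P$. Let $\Sigma=\mathbb E[Y_1Y_1^\top]$, where $Y_i=\psi_i-\mu$. Then

$$\|f^*-f_\circ\|\le|\bar\xi|+|v||\mu-\bar\psi|+\sqrt{v^\top\Sigma v},$$

$$v^\top\Sigma v\le\frac{v^\top Sv}P+|v|^2|\mu-\bar\psi|^2+|v|^2\Big|\frac1P\sum_i(Y_iY_i^\top-\Sigma)\Big|_{\rm HS}.$$

We have $v^\top Sv\le|Z|^2/\lambda$. The middle term is bounded by (16). By (15) and Cauchy–Schwarz, the last term has expectation $O(\varsigma^2\sqrt P/\lambda^2)$. Since $\lambda\ge\sqrt P$ and $\varsigma^2\le\mathbb Ey^2$, we obtain $\mathbb E\|f^*-f_\circ\|^2\lesssim\mathbb Ey^2/\sqrt P$. The definition of $f_\circ$ then gives

$$E_g\lesssim\frac{\mathbb Ey^2}{\sqrt P}+\inf_{f=w_0+w^\top\psi}\Big(\|f-\bar f\|^2+\frac\lambda P|w|^2\Big),$$

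which implies both claims. ∎

### Proof of Theorem 1(b)

Let the inputs be uniform on $N\ge2$ points, and let the labels be independent fair signs. As the points move apart, the Gaussian kernel matrix tends to the identity. Monotonicity passes to this limit, so we may take $\psi(x)$ uniform on an orthonormal basis of $\mathbb R^N$.

Put $u=\psi(x)-\bar\psi$. Then

$$E_g=\frac1P+\mathbb E\big[u^\top S(\lambda+S)^{-2}u\big],\qquad \mathbb E_x[uu^\top]=\Sigma+(\mu-\bar\psi)(\mu-\bar\psi)^\top,$$

and $\Sigma$ acts as $1/N$ on the range of $S$.

We have $\mathbb E\operatorname{Tr}S=(P-1)(1-1/N)$. The matrix $S$ is dominated by the diagonal matrix of occupation numbers, so $\mathbb E\operatorname{Tr}S^2\le P+P^2/N$. Also,

$$\mathbb E\big[(\mu-\bar\psi)^\top S(\mu-\bar\psi)\big]\le P\operatorname{Var}(\bar\psi^\top\psi_1)\le1/N .$$

For an upper bound on $E_g$, use $(\lambda+S)^{-2}\preceq\lambda^{-2}$. For a lower bound, apply Jensen's inequality to $t\mapsto(\lambda+t)^{-2}$, weighting each eigenvalue $t$ of $S$ by $t$. For $P\ge2$ the result is

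$$\frac{(P-1)(1-1/N)}{(\lambda+4+4P/N)^2}\le N\Big(E_g-\frac1P\Big)\le\frac P{\lambda^2}.$$

A monotone schedule must therefore satisfy, for all $2\le P<P'$ and $N\ge2$,

$$\frac{(P'-1)(1-1/N)}{(\lambda_{P'}+4+4P'/N)^2}\le\frac NP+\frac P{\lambda_P^2}.\tag{17}$$

Taking $N=P'\to\infty$ gives $\liminf_{P'}\lambda_{P'}\ge\sqrt P-8$ for every $P$. Hence $\nu_P=\min(\lambda_P,\sqrt P)$ tends to infinity.

Now take $P<P'\le4P$ and $N=\lceil P/\sqrt{\nu_P}\rceil$, with $P$ large. The right side of (17) is at most $P\nu_P^{-2}(1+2\nu_P^{-1/2})$, and $4P'/N\le16\sqrt{\nu_P}$. It follows that

$$\frac{\nu_{P'}}{\sqrt{P'}}\ge\frac{\nu_P}{\sqrt P}\Big(1-O(\nu_P^{-1/2})\Big).$$

Along $P=4^kP_0$, with $P_0$ large, $\nu_P$ therefore grows geometrically. The product of the factors $1-O(\nu_P^{-1/2})$ along this sequence is positive. The same inequality covers the intermediate sample sizes, so $\inf_P\lambda_P/\sqrt P>0$. ∎

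### Proof of Theorem 2

Here $\delta=1/\lambda$, and (10) and (11) hold for all $j\ge0$. Fix $\theta\in(1/2,1)$. The leading terms of (3) are at least a positive multiple of $B+V$. The remainder is $O\big(\sqrt\delta(B+V)+\sqrt{(B+V)U}\big)$. Hence, for $\lambda$ large in terms of $\theta$,

$$\Delta_P-\theta\ell_n\ge\gamma_\theta(B+V)-A'_\theta U,\tag{18}$$

with positive constants $\gamma_\theta$ and $A'_\theta$.

**Part (b).** By (5), consecutive values of $\sqrt{L(j,\lambda)}$ differ by at most $\sqrt{V_j}\le\delta\sqrt{L(j,\lambda)}$. Taking $c_0=0$ then gives $U\lesssim\delta^2L(P,\lambda)/P$. Join the functions $F$ on consecutive unit intervals, with $\lambda(t)=\lambda(t/P)^\theta$. By (13) and (18),

$$F'(t)\le\frac{A''_\theta F(t)}{t\,\lambda(t)^2}.$$

Since $\int_P^\infty dt/(t\lambda(t)^2)=1/(2\theta\lambda^2)$, Grönwall's inequality proves (b).

**Part (a).** We show that $U\lesssim\delta^2V$. Then (18) gives $\Delta_P\ge\theta\ell_n$ for large $\lambda$. The displayed implication is the case $n=P$, and (1) follows from (13).

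By homogeneity, the mean of $c(x)$ over training sets of size $j$ does not depend on $x$. Take this mean as $c_0$. In particular, $U_0=0$.

For $j\ge1$, write $r=\bar r+\tilde r$, where $\bar r$ is the mean over training sets with $(x,y)$ fixed. Then

$$(j+1)U_j\le2\,\mathbb E\big[\bar r^2\operatorname{Var}c(x)\big]+2\delta^2\,\mathbb E\tilde r^2,\tag{19}$$

where the variance is over training sets.

We use the Efron–Stein inequality [19, Theorem 3.1]. It states that, for a square integrable function $Z$ of independent samples, $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_{-i})^2$ whenever $Z_{-i}$ does not depend on sample $i$. Together with (5), it gives $\mathbb E\tilde r^2\le jV_{j-1}$.

Deleting sample $i$ raises $c(x)$ by an amount that is at most $\delta^2$ and at most $(1+\delta)C(x,x_i)^2$. Put $q(x)=\sum_iC(x,x_i)^2$. A second application of the inequality gives $\operatorname{Var}c(x)\le2\delta^2\,\mathbb E[q(x)\mid x]$. By (4), $q\le\delta$. Hence

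$$\mathbb E\big[\bar r^2\operatorname{Var}c(x)\big]\le2\delta^2\,\mathbb E[\bar r^2q]\le4\delta^2\big(\mathbb E[r^2q]+\delta\,\mathbb E\tilde r^2\big).$$

Finally, use exchangeability and the notation of (10), with a base set of size $j-1$. Then $\mathbb E[r^2q]$ equals

$$j\,\mathbb E\big[\beta^2(r'-\beta r)^2\big]\le j(1+\delta)^2V_{j-1}.$$

Substituting in (19) gives $U_j\lesssim\delta^2V_{j-1}$. By (11), $U\lesssim\delta^2V$. ∎

### Proof of Theorem 3

Replace $\psi$ by $\psi/\sqrt\lambda$, so that $|\psi|^2\le1/\lambda$. Set

$$s=\frac{\sigma^2}\lambda,\qquad \Lambda=\mathbb E[\psi\psi^\top],\qquad G=\Big(I+\sum_i\psi_i\psi_i^\top\Big)^{-1},\qquad H=I-G .$$

Averaging over the target and the noise gives

$$E_g=\lambda\,\mathbb E\operatorname{Tr}\big[\Lambda M_s(G)\big],\qquad M_s(G)=G^2+sGH .$$

Let $g_s=\Delta_P/\lambda$, which is affine in $s$. Note that $M_0=G^2$, $M_1=G$ and $M_2=I-H^2$.

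**The endpoint $s=2$.** Add a feature vector $\psi$, and put

$$u=G\psi,\qquad c=\psi^\top u,\qquad D=1+c,\qquad A=G^{1/2}\Lambda G^{1/2}.$$

Then $H$ increases by $uu^\top/D$, so

$$g_1=\mathbb E\frac{u^\top\Lambda u}D,\qquad g_2=\mathbb E\Big[\frac{2u^\top\Lambda Hu}D+\frac{|u|^2\,u^\top\Lambda u}{D^2}\Big].\tag{20}$$

Cauchy–Schwarz gives $|u|^2\ge\lambda c^2$. Write $1/D=1-c/D$ in the first term of $g_2$ and complete the square:

$$g_2\ge\mathbb E\Big[2u^\top\Lambda Hu-\frac1\lambda u^\top H\Lambda Hu\Big]=\mathbb E\Big[2\operatorname{Tr}(AHA)-\frac1\lambda\operatorname{Tr}(HAHA)\Big].$$

The equality uses $\mathbb E[uu^\top\mid G]=G\Lambda G$. Since $AHA\succeq0$ and $H\preceq I$, we get $g_2\ge0$ for $\lambda\ge1/2$.

**The endpoint $s=0$.** Now form $G$ from $P+1$ samples, and let $v$ be an independent test feature. Put

$$u_i=G\psi_i,\qquad h_i=\psi_i^\top u_i,\qquad a_i=u_i^\top v,\qquad b_i=u_i^\top Gv .$$

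Deleting sample $i$ adds $u_iu_i^\top/(1-h_i)$ to $G$. By exchangeability,

$$(P+1)g_1=\mathbb E\sum_i\frac{a_i^2}{1-h_i},\qquad (P+1)g_0=\mathbb E\sum_i\Big[\frac{2a_ib_i}{1-h_i}+\frac{a_i^2|u_i|^2}{(1-h_i)^2}\Big].\tag{21}$$

Again $|u_i|^2\ge\lambda h_i^2$. Write $1/(1-h_i)=1+h_i/(1-h_i)$ and complete the square. Since $\sum_iu_iu_i^\top=GH$,

$$(P+1)g_0\ge\mathbb E\sum_i\Big(2a_ib_i-\frac{b_i^2}\lambda\Big)=\mathbb E\Big[v^\top\Big(2G^2H-\frac1\lambda G^3H\Big)v\Big].$$

This is nonnegative for $\lambda\ge1/2$. Because $g_s$ is affine, $g_s\ge0$ for all $s\in[0,2]$.

**Necessity of $\sigma^2\le2\lambda$.** For the constant kernel $K=\eta$,

$$E_g=\eta\,\frac{\lambda^2+\sigma^2P\eta}{(\lambda+P\eta)^2}=\eta+\frac{P(\sigma^2-2\lambda)}{\lambda^2}\eta^2+O_{P,\lambda,\sigma}(\eta^3).$$

If $\sigma^2>2\lambda$, the error increases at any prescribed $P$ once $\eta$ is small. This completes (a). The same expansion holds for a single Gaussian feature of variance $\eta$, which proves necessity in (c).

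**Gaussian features.** It suffices to show that the first term of $g_2$ in (20), and the first term of $g_0$ in (21), have nonnegative mean.

Given $G$, the vector $\phi=G^{1/2}\psi$ is Gaussian with covariance $A$. By sign symmetry in an eigenbasis of $A$, the positive semidefinite operator $\tilde A=\mathbb E[\phi\phi^\top/(1+|\phi|^2)\mid G]$ commutes with $A$. The term in (20) has conditional mean $2\operatorname{Tr}(H\tilde AA)\ge0$.

For (21), let $\Psi$ have rows $\psi_i^\top$. Put $Q=(I+\Psi\Psi^\top)^{-1}$ and $a=(a_i)_i$. Then $b_i=(Qa)_i$ and $1-h_i=Q_{ii}$. The law of $\Psi$ is invariant under orthogonal maps of $\mathbb R^{P+1}$. Thus, for an independent uniform unit vector $o$,

$$\mathbb E\frac{a_ib_i}{1-h_i}=\mathbb E\big[a^\top\tilde QQa\big],\qquad \tilde Q=\mathbb E_o\frac{oo^\top}{o^\top Qo}.$$

The matrix $\tilde Q$ is positive semidefinite and commutes with $Q$, by the same sign symmetry. This proves (c).

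**The safe window in (b).** Both $D$ and $1/(1-h_i)$ lie in $[1,1+1/\lambda]$. Moreover,

$$\mathbb E[u^\top H\Lambda Hu]=\mathbb E\operatorname{Tr}(HAHA)\le\mathbb E\operatorname{Tr}A^2=\mathbb E[u^\top\Lambda u],\qquad \sum_ib_i^2\le\sum_ia_i^2 .$$

Cauchy–Schwarz in (20) and (21) therefore gives $g_0,g_2\ge-2\sqrt{1+1/\lambda}\,g_1$. Affine interpolation with $g_1\ge0$ gives the stated window.

**Collapse of the window.** Fix $s\ne1$. Monotonicity is unchanged when $K$, $\lambda$ and $\sigma^2$ are multiplied by the same constant. It is therefore enough to find one counterexample with $\lambda=1$ and features bounded by any finite constant.

In $\mathbb R^2$ let

$$G_0=\operatorname{diag}(1/2,1),\qquad \omega=(1,1)^\top,\qquad k=\frac{G_0\omega}{\sqrt{\omega^\top G_0\omega}},\qquad G_1=G_0-kk^\top .$$

A direct expansion gives

$$M_s(G_1)-M_s(G_0)=kz^\top+zk^\top,\qquad z=(s-1)G_0k+\tfrac12\big((1-s)|k|^2-s\big)k .$$

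Since $s\ne1$ and $k$ is not an eigenvector of $G_0$, the vectors $k$ and $z$ are linearly independent. Choose $v\in\mathbb R^2$ with $v^\top k=v^\top z=1$. Then

$$v^\top\big(M_s(G_1)-M_s(G_0)\big)v=2 .$$

We realize the passage from $G_0$ to $G_1$ by sampling in $\mathbb R^2\oplus\mathbb R^N$. With probability $1/2$, a sample is $N^{-1/2}(1,0)^\top\oplus0$. Otherwise it is $T\chi\omega\oplus T^2\nu$, where $(\chi,\nu)$ is uniform on the unit sphere of $\mathbb R\oplus\mathbb R^N$.

The vector $Gv$ minimizes the strongly convex function

$$w\mapsto\tfrac12|w|^2+\tfrac12\sum_i(\psi_i^\top w)^2-v^\top w .$$

Let $T\to\infty$. If there are at most $N$ samples of the second kind, their vectors $\nu$ are almost surely independent. Their terms can then be cancelled by an $\mathbb R^N$ component of $w$ that tends to zero, so they do not affect the limiting minimizer. If there are more than $N$, their vectors $(\chi,\nu)$ almost surely span. In the limit they force $w\in\mathbb R^2$ and $\omega^\top w=0$.

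Take $P_\pm=\lfloor2N\pm N^{2/3}\rfloor$. With probability tending to one as $N\to\infty$, the first case occurs at $P_-$ and the second at $P_+$. In both cases there are $N+o(N)$ samples of the first kind. So, as $T\to\infty$ and then $N\to\infty$, the vector $Gv$ tends in probability to $G_0v$ at $P_-$ and to $G_1v$ at $P_+$.

We have $v^\top M_s(G)v=s\,v^\top Gv+(1-s)|Gv|^2$ and $|Gv|\le|v|$. We may therefore fix $N$ and $T$ so that the mean of this quantity at $P_+$ exceeds its mean at $P_-$ by at least $1$.

Finally, mix in an atom at $\sqrt{J/\varepsilon}\,v$ with probability $\varepsilon$. This replaces $\Lambda$ by $(1-\varepsilon)\Lambda+Jvv^\top$. The atom enters the training set with probability at most $\varepsilon P_+$. Since $0\preceq M_s\preceq\max(1,s)I$,

$$\liminf_{\varepsilon\to0}\big(E_g(P_+,1)-E_g(P_-,1)\big)\ge J-\max(1,s)\operatorname{Tr}\Lambda .$$

This is positive for large $J$, which completes (b). ∎
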